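# Approximating the Best Corner of a Convex Interval Taylor Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interval Taylor form expanded at a corner of a box yields a hyperplane lying below the function. Araya, Trombettoni and Neveu proved that it is NP-hard to find the corner leaving the smallest volume between a polynomial and this hyperplane.

This paper determines how well that volume can be approximated when the gradient is enclosed over the whole box. For a polynomial of degree at most $d$ in $n$ variables, a sign rule achieves the ratio $25\min(d,\sqrt n)$ with any gradient enclosure. It runs in randomized polynomial time, and in deterministic polynomial time for fixed $d$. Conversely, there is a constant $\kappa>0$ such that the ratio $\kappa d$ is NP-hard to achieve for every large fixed $d$. So is the ratio $n^{1/2-\varepsilon}$ for unrestricted degree. Both lower bounds hold even if polynomially many corners may be returned. They assume either exact derivative ranges or the natural evaluation of derivative expressions supplied with the instance.

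Hansen's recursive variant, with a prescribed variable order, is harder: the ratio $\kappa d^2$ is NP-hard for large fixed $d$, and so is every fixed power of $n$ for unrestricted degree.

**Key-words:** intervals, Taylor, polyhedral relaxation, approximation algorithms, inapproximability

## 1 Motivation

Interval Branch & Bound solvers need cheap and reliable linear relaxations of nonlinear constraints. A first-order interval Taylor form provides one when its expansion point is a corner of the current box. The idea appears in dimension 1 in Neumaier's book [10], and Lin and Stadtherr applied it to square systems [9]. Araya, Trombettoni and Neveu built the general contractor `X-Newton` on it [2]. Later work considered other expansion points [8] and a combination with affine arithmetic [1].

A box has $2^n$ corners. In [2], they are ranked by the integral of their hyperplane over the box or, equivalently, by the volume left between the hyperplane and the graph of the function. The main theoretical result of that paper, its Proposition 1, is that finding the best corner is NP-hard. The reduction uses cubic polynomials. Guided also by experiments, the authors adopt a random corner together with its opposite.

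This result concerns exact optimization only. It does not say whether a nearly optimal corner can be found, or whether several corners can make up for missing the best one. Nor does it cover Hansen's recursive form [6], which is the one implemented in `X-Newton`. We know of no later result on these questions.

### Contributions

Consider polynomials of degree at most $d$ in $n$ variables, with the gradient enclosed over the whole box.

Section 3 gives a rule whose volume is at most $25\min(d,\sqrt n)$ times the optimum, for any enclosure. Its randomized version evaluates the gradient at $O(\log n)$ points. By contrast, a random pair of opposite corners can lose a factor $2^d/3$.

Section 4 proves lower bounds of the same order, for exact derivative ranges and for natural evaluations of supplied derivative expressions. In the latter model:

- for fixed $d$, the best polynomial-time ratio is $\Theta(d)$, unless P = NP;
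- for unrestricted degree, the best randomized polynomial-time ratio has exponent exactly $1/2$ in $n$, unless NP $\subseteq$ BPP.

The lower bounds persist when a list of corners competes against the best single corner.

Section 5 treats derivatives generated by the usual differentiation rules. We prove constant lower bounds for single corners from degree 2 on, and the bound $n^{1/2-\varepsilon}$ once the operator $\max$ is allowed. For Hansen's form with a prescribed variable order, we prove the bound $\Omega(d^2)$, and we exclude every fixed power of $n$ when the degree is unrestricted.

## 2 Background

### Intervals and expressions

An **expression** is built from variables and rational constants with $+$, $-$, $\times$ and squaring. Its **natural evaluation** on a box replaces every operator by its exact interval counterpart. As in [2], squares are evaluated exactly, so $[-1,1]^2=[0,1]$. Shrinking the input intervals can only shrink the result. In the **size** of an expression, the argument of a square is counted twice. Thus the degree is at most the size, and evaluation at a rational point takes polynomial time.

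An affine change of each variable does not affect the ratios studied here, so we work on $[-1,1]^n$. The **corners** are the points $c\in\{-1,1\}^n$, and $\mathbb E$ denotes the mean over the box.

### Corner forms and added volume

Let $f$ be Lipschitz on the box, and let $[a_i]=[\underline{a_i},\overline{a_i}]$ contain $\partial_i f$ almost everywhere. Put $\alpha_i(c)=\overline{a_i}$ if $c_i=1$, and $\alpha_i(c)=\underline{a_i}$ if $c_i=-1$. The **corner form** is

$$L_c(x)=f(c)+\sum_i\alpha_i(c)\,(x_i-c_i).$$

The difference $f-L_c$ vanishes at $c$ and does not decrease when a coordinate moves away from $c$. Hence $L_c\le f$ on the box.

**Definition 1 (Added volume; ratio)** *The **added volume** of a nonempty list $\mathcal C$ of corners is*
$$G(\mathcal C)=\mathbb E\Big[f-\max_{c\in\mathcal C}L_c\Big].$$
*Write $G(c)=G(\{c\})$ and $G^*=\min_cG(c)$. An algorithm achieves the **ratio** $\rho$ if it returns a list with $G(\mathcal C)\le\rho\,G^*$.*

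Since $L_c$ is affine,

$$G(c)=\mathbb Ef-L_c(0),\qquad L_c(0)=f(c)-\sum_ic_i\,\alpha_i(c).\tag{1}$$

The number $L_c(0)$ is the objective in Expression (4) of [2]. Minimizing $G(c)$ is therefore the problem posed there. We measure ratios on $G$ because, unlike $L_c(0)$, it does not change when a constant is added to $f$.

In [2], $[a_i]$ is the natural evaluation of $\partial_if$, which depends on how this derivative is written. In the **natural model**, an instance consists of an expression for $f$ and an expression for each $\partial_if$. In the **exact model**, $[a_i]$ is the range of $\partial_if$. A ratio is called **NP-hard** if achieving it in polynomial time implies P = NP. Our reductions also show that achieving it with probability $2/3$ implies NP $\subseteq$ BPP.

**Example.** Consider $f=x_1\cdots x_d$ on $[0,1]^d$ with $d\ge2$, so that $[a_i]=[0,1]$. The origin has added volume $2^{-d}$. A corner with $c_i=1$ and $c_j=0$ has $L_c\le-(1-x_i)$, and its opposite $c'$ has $L_{c'}\le-(1-x_j)$. Thus $G(\{c,c'\})\ge\mathbb E\min(1-x_i,1-x_j)=1/3$. With probability $1-2^{1-d}$, a random opposite pair loses a factor of at least $2^d/3$.

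### Results used in the proofs

If a polynomial $p$ of degree at most $D$ satisfies $|p|\le1$ on $[-1,1]$, then $|p'(t)|\le D^2$ on this interval (Markov), and $|p'(t)|\le D/\sqrt{1-t^2}$ in its interior (Bernstein). See [4].

A `3SAT-5` formula has $k$ variables and $5k/3$ clauses. Every clause contains three distinct variables, and every variable occurs in five clauses. Feige [5] proved that, for some constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. We call the latter **far**. We write assignments as $\sigma\in\{-1,1\}^k$, with 1 meaning true. A literal is then a function $\ell(u)=\pm u_j$, and $V(\sigma)$ denotes the number of violated clauses.

## 3 Selecting a good corner

Let $\mu_i$ and $r_i$ be the midpoint and the radius of $[a_i]$. Define

$$g_i=\mathbb E\Big[\tfrac32(1-x_i^2)(\partial_if-\mu_i)\Big]=3\,\mathbb E[x_if]-\mu_i,\tag{2}$$

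where the second equality is an integration by parts. The term $3\,\mathbb E[x_if]$ is the slope in $x_i$ of the least-squares affine fit of $f$. Our rule takes the upper bound of $x_i$ when this slope is at least $\mu_i$, and the lower bound otherwise.

In this section, $K=\min(d,\sqrt n)$ if $f$ is a polynomial of degree at most $d$ (with $d\ge1$), and $K=\sqrt n$ for any other Lipschitz function.

### 3.1 The cost of a wrong sign

The next lemma charges a corner for every coordinate on which it disagrees with the rule. Its proof tilts the uniform measure towards the corner. The differentiation step is a continuous analogue of Russo's formula [12]. Applying Bernstein's inequality after averaging is familiar from lower bounds on approximate degree [11].

**Lemma 1** *Let $c$ be a corner and $S=\{i:\ c_ig_i\le r_i/10\}$. Then $\sum_{i\in S}r_i\le12K\,G(c)$.*

**Proof.** Subtract $\sum_i\mu_ix_i$ from $f$ and $\mu_i$ from each $[a_i]$. This changes neither $G$ nor $g$, so we may assume $\mu=0$. Then $|\partial_if|\le r_i$ and $\alpha_i(c)=c_ir_i$.

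Let $H=f-L_c\ge0$. For $t\in[-1,1]$, let $h(t)$ be the mean of $H$ under the probability density $\prod_j(1+tc_jx_j)/2$. Then $h(0)=G(c)$ and $h(1)\ge0$.

Let $\psi_i(t)$ be the mean of $c_i\partial_if$ under the same density, with its $i$th factor replaced by $\frac34(1-x_i^2)$. Then $|\psi_i|\le r_i$ and $\psi_i(0)=c_ig_i$. Integration by parts gives

$$\int_{-1}^1H\,\frac{c_ix_i}2\,dx_i=\frac13\int_{-1}^1(c_i\partial_if-r_i)\,\frac34(1-x_i^2)\,dx_i.$$

Differentiating the product density therefore yields $h'(t)=\frac13\sum_i(\psi_i(t)-r_i)$. Hence

$$G(c)\ge h(0)-h(1)=\frac13\sum_i\int_0^1\big(r_i-\psi_i(t)\big)\,dt,\tag{3}$$

and every integrand is non-negative.

We claim that $|\psi_i'(t)|\le Kr_i/\sqrt{1-t^2}$ for $|t|<1$.

- *Bound in $d$.* Under the tilted density, every moment of $x_j$ is affine in $t$. A monomial of $\partial_if$ contains fewer than $d$ variables, so $\psi_i$ is a polynomial of degree less than $d$. Bernstein's inequality applies.
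- *Bound in $n$.* The derivative $\psi_i'(t)$ is the mean of $c_i\partial_if\cdot Z$ under the density defining $\psi_i(t)$, where $Z=\sum_{j\ne i}c_jx_j/(1+tc_jx_j)$. The terms of $Z$ are independent and centered. Each has variance
$$\int_0^1\frac{x^2}{1-t^2x^2}\,dx\le\frac1{1-t^2}.$$
The Cauchy–Schwarz inequality gives $|\psi_i'(t)|\le r_i\sqrt{n/(1-t^2)}$.

For $i\in S$ and $t\in[0,1]$, the claim gives
$$\psi_i(t)\le r_i\big(\tfrac1{10}+K\arcsin t\big)\le r_i\big(\tfrac1{10}+\tfrac\pi2Kt\big).$$
Integrate over $0\le t\le1.8/(\pi K)$, an interval contained in $[0,1]$. The $i$th integral in (3) is then at least $0.81\,r_i/(\pi K)\ge r_i/(4K)$. Summing over $S$ proves the lemma. $\square$

### 3.2 The sign rule

The margin $r_i/10$ in Lemma 1 allows us to estimate $g_i$ by sampling.

**Algorithm 1** `SignCorner` ($f$, $[a]$, $\delta$): corner

> $N\leftarrow\lceil1800\ln(2n/\delta)\rceil$
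> draw $N$ independent uniform points in the box
> **for** $i$ from 1 to $n$ **do**
>   $\tilde g_i\leftarrow$ average of $\frac32(1-x_i^2)(\partial_if(x)-\mu_i)$ over these points
>   $\hat c_i\leftarrow1$ if $\tilde g_i\ge0$, and $-1$ otherwise
> **end for**
> **return** $\hat c$

**Proposition 1** *(Corner selection within $25K$)*
*Let $f$ be Lipschitz, and let the $[a_i]$ be any enclosures of its partial derivatives over the box. The corner $\hat c$ given by the signs of the $g_i$ satisfies*
$$G(\hat c)\le25K\,G^*.$$
*The output of `SignCorner` satisfies the same bound with probability at least $1-\delta$. For a polynomial given by an expression, this ratio is achieved in randomized polynomial time. It is achieved in deterministic polynomial time if the degree is fixed or if $f$ is given as a list of monomials.*

**Proof.** Assume again $\mu=0$. Suppose that $\hat c$ is given by the signs of numbers $\tilde g_i$ with $|\tilde g_i-g_i|\le r_i/10$, and let $c^*$ be an optimal corner. If $\hat c_i\ne c_i^*$, then $c_i^*\tilde g_i\le0$, so $i$ belongs to the set $S$ that Lemma 1 associates with $c^*$. By (1), $G(c)=\mathbb Ef-f(c)+\sum_ir_i$. Flipping coordinate $i$ changes $f$ by at most $2r_i$. Therefore

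$$G(\hat c)\le G^*+2\sum_{i\in S}r_i\le(1+24K)\,G^*\le25K\,G^*.$$

The quantity sampled for coordinate $i$ has mean $g_i$ and absolute value at most $3r_i/2$. By Hoeffding's inequality, the error exceeds $r_i/20$ with probability at most $2e^{-N/1800}\le\delta/n$. A union bound proves the claim on `SignCorner`.

For a polynomial, Markov's inequality gives $|\partial_j\partial_if|\le d^2r_i$. Rounding every sampled coordinate to within $1/(90nd^2)$ thus changes $\tilde g_i$ by at most $r_i/20$. So $O(\log(2nd))$ random bits per coordinate suffice, and the running time is polynomial.

Finally, (2) can be computed exactly from a list of monomials. For fixed $d$, this list is obtained in polynomial time by expanding the expression and discarding terms of degree above $d$ at every step. $\square$

## 4 Matching lower bounds

The reduction represents each Boolean variable by the average $u_j$ of a large block of real variables. The function $\sum_j|u_j|$ has a very small mean, and every corner that is constant on each block is nearly optimal for it. We subtract a penalty from the corners that violate clauses.

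Two difficulties remain. The penalty must not widen the gradient enclosure. Moreover, the absolute value must be replaced by a polynomial whose derivative is barely overestimated by interval arithmetic. We start with the second point.

### 4.1 A step polynomial with a tight natural evaluation

The construction combines Fejér kernels at dyadic scales with Valiant's amplifier [13]. Bump functions with controlled interval evaluation have been used for neural networks by Baader, Mirman and Vechev [3]. Here we need a polynomial whose error is inversely proportional to its degree.

**Lemma 2** *For every integer $J\ge1$, one can build in time polynomial in $2^J$ an expression $A(v)$ of degree less than $2^{J+13}$, whose natural evaluation on $[-1,1]$ lies in $[0,1]$, and such that*
$$\int_{-1}^0A+\int_0^1(1-A)\le\eta,\qquad\text{where }\eta=2^{1-J}.$$

**Proof.** For $j=1,\dots,J$, define

$$z=\tfrac25\big(v-3\cdot2^{-j-1}\big),\quad s_0=z^2,\quad s_{i+1}=1-(1-2s_i)^2,\quad\beta_j=\prod_{i=0}^{j+1}(1-s_i).$$

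The natural evaluation of $z$ lies in $[-1,1]$. Those of the $s_i$ and of $\beta_j$ therefore lie in $[0,1]$. Also, $\deg\beta_j<2^{j+3}$.

Put $y=2^{j+2}z=\frac85(2^jv-\frac32)$. From $s_{i+1}=4s_i(1-s_i)$ we obtain $y^2\beta_j=s_{j+2}\le1$. We also obtain $s_i\le4^iz^2$, whence $1-\beta_j\le\sum_{i\le j+1}s_i\le y^2/3$. Consequently:

- on $[2^{-j},2^{1-j}]$, we have $|y|\le4/5$, so $1-\beta_j\le1/4$;
- on $[-1,0]$, we have $4\beta_j\le4/y^2=\frac{25}{36}\big(1+\frac23\,2^j|v|\big)^{-2}$.

Let $\Phi(p)=(1-(1-p)^2)^2$. Its natural evaluation on $[0,1]$ is $[0,1]$, and on this interval
$$4\Phi(p)\le(4p)^2,\qquad2(1-\Phi(p))\le(2(1-p))^2.$$
Put $q=J-j+1$ and choose $\nu$ with $4q\le2^\nu<8q$. Let $B_j$ be the result of applying $\Phi$ to $\beta_j$ a total of $\nu$ times. Then
$$4B_j\le(4\beta_j)^{2^\nu},\qquad2(1-B_j)\le(2(1-\beta_j))^{2^\nu}.$$
Since $(25/36)^4<1/4$, it follows that

$$\int_{-1}^0B_j\le\tfrac38\,2^{-j}4^{-q},\qquad\int_{2^{-j}}^{2^{1-j}}(1-B_j)\le\tfrac12\,2^{-j}4^{-q}.$$

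Set $A=1-\prod_j(1-B_j)$. Its natural evaluation lies in $[0,1]$, and $\max_jB_j\le A\le\sum_jB_j$. The intervals $[2^{-j},2^{1-j}]$ cover $[2^{-J},1]$, so the total error is at most

$$2^{-J}+\sum_j2^{-j}4^{-q}\le2^{-J}\Big(1+\sum_{q\ge1}2^{-q-1}\Big)\le\eta.$$

The degree is at most $\sum_j2^{j+3}(8q)^2\le2^{J+10}\sum_{q\ge1}q^22^{-q}=6\cdot2^{J+10}$. The size and the construction time are polynomial in $2^J$. $\square$

A primitive of $A$ will also occur in the gradient, so it too needs a well-behaved expression. We obtain one from a quadrature rule with equally spaced nodes and non-negative weights. Such rules go back to Wilson [14]; we include a short existence proof.

**Lemma 3** *The polynomial $\theta(v)=\int_{-1}^vA$ satisfies $|\theta(v)-v_+|\le\eta$ on $[-1,1]$, where $v_+=\max(v,0)$. One can build in time polynomial in $2^J$ an expression for $\theta$ whose natural evaluation on $[-1,1]$ lies in $[0,2]$.*

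**Proof.** The first claim follows from Lemma 2. Let $D=2^{J+13}$, $M=4D^4$, and $t_l=l/M$ for $0\le l\le M$. We claim that there are weights $w_l\ge0$ such that $\sum_lw_l\,p(t_l)=\int_0^1p$ whenever $\deg p\le D$.

Otherwise, Farkas' lemma provides such a polynomial with all $p(t_l)\ge0$ and $\int_0^1p<0$. Scale it so that $\max_{[0,1]}|p|=1$. Markov's inequality gives $|p'|\le2D^2$ on $[0,1]$. Every point is within $1/(2M)$ of a node, so $p\ge-1/(4D^2)$. Hence $p$ attains the value 1, and the slope bound gives $\int_0^1p_+\ge1/(4D^2)$. Thus $\int_0^1p\ge0$, a contradiction.

Linear programming finds rational weights in time polynomial in $D$. They sum to 1, and we have the polynomial identity

$$\theta(v)=(1+v)\sum_lw_l\,A\big(-1+t_l(1+v)\big).$$

Each argument of $A$ evaluates inside $[-1,1]$. The sum therefore evaluates inside $[0,1]$, and the product inside $[0,2]$. $\square$

### 4.2 Using many corners

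Even exponentially many poor hyperplanes need not form a good relaxation.

**Lemma 4** *Assume that $f\ge0$ and that every $[a_i]$ lies in $[-1,1]$. Let $\tau>0$. If $L_c(0)\le-\tau n$ for all $c\in\mathcal C$, and $|\mathcal C|\le e^{\tau^2n/8}$, then $G(\mathcal C)\ge\tau n/2$.*

**Proof.** We have $L_c(x)=L_c(0)+\langle\alpha(c),x\rangle$. For $\lambda>0$, Hoeffding's lemma gives $\mathbb E\,e^{\lambda\langle\alpha(c),x\rangle}\le e^{\lambda^2n/2}$. By Jensen's inequality,

$$\mathbb E\max_{c\in\mathcal C}\langle\alpha(c),x\rangle\le\frac{\ln|\mathcal C|}\lambda+\frac{\lambda n}2.$$

For $\lambda=\tau/2$, this is at most $\tau n/2$. Hence $\mathbb E\max_{c\in\mathcal C}L_c\le-\tau n/2$. $\square$

### 4.3 Approximate corner selection is NP-hard

**Proposition 2** *(The order of the ratio cannot be improved)*
*There are absolute constants $\kappa>0$ and $d_0$ with the following property. Fix $\varepsilon\in(0,1/2)$ and a polynomial-time computable integer function $d(n)$ such that $d_0\le d(n)\le n^{1/2-\varepsilon}$ for all large $n$. In both the natural and the exact model, the ratio $\kappa\,d(n)$ is NP-hard for polynomials of degree at most $d(n)$, even if lists of corners may be returned.*

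*In particular, in these models, the ratio $\kappa d$ is NP-hard for every fixed $d\ge d_0$, and the ratio $n^{1/2-\varepsilon}$ is NP-hard for unrestricted degree.*

**Proof.** Take a `3SAT-5` formula with $k$ variables, where $k$ may be assumed large. Set

$$m=k^{\lceil1/\varepsilon\rceil},\qquad n=km,\qquad d=d(n),\qquad J=\lfloor\log_2d\rfloor-15.$$

We choose $d_0$ so large that $\eta=2^{1-J}\le\gamma/120$. Note that $m\ge n^{1-\varepsilon}\ge d^2$, so $m^{-1/2}\le\eta$.

*The instance.* Split the $n$ variables into $k$ blocks of size $m$, and let $u_j$ be the average of block $j$. Introduce one argument $z_\ell$ for each of the $2k$ literals. Encoding every clause $C$ by a product, as in [2], define

$$\Psi(z)=\sum_\ell z_\ell-\frac1{20}\sum_C\prod_{\ell\in C}z_{-\ell},\qquad f(x)=m\,\Psi\big((\theta(\ell(u)))_\ell\big).$$

The degree of $f$ is at most $3\cdot2^{J+13}\le d$.

*The gradient.* Each derivative $\Psi_\ell=\partial\Psi/\partial z_\ell$ equals 1 minus $\frac1{20}$ times a sum of at most five products of two arguments. Its natural evaluation on $[0,2]^{2k}$ therefore lies in $[0,1]$. For $x_i$ in block $j$, we supply the expression

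$$\partial_if=A(u_j)\,\Psi_{u_j}-A(-u_j)\,\Psi_{-u_j},\tag{4}$$

in which every $z_\ell$ is replaced by the expression of Lemma 3 for $\theta(\ell(u))$. The whole instance is built in polynomial time. Both products in (4) evaluate inside $[0,1]$, so $[a_i]\subseteq[-1,1]$ in both models.

Now let $u_j=v\in[0,1]$, and let all other block averages be 0. The arguments occurring in $\Psi_{u_j}$ belong to other blocks, so they equal $\theta(0)\le\eta$. Hence $\Psi_{u_j}\ge1-\eta$, and
$$\partial_if\ge(1-\eta)A(v)-A(-v).$$
By Lemma 2, the right side has mean at least $(1-\eta)^2-\eta\ge1-3\eta$ over $v\in[0,1]$. The case $u_j=-v$ is symmetric. In both models, we conclude that

$$1-3\eta\le c_i\,\alpha_i(c)\le1\qquad\text{for all }c\text{ and }i.\tag{5}$$

*The values of $f$.* On $[0,2]^{2k}$, the function $\Psi$ is non-decreasing and 1-Lipschitz in each argument, and $\Psi(0)=0$. Hence $f\ge0$, and Lemma 3 gives

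$$\big|f(x)-m\,\Psi\big((\ell(u)_+)_\ell\big)\big|\le2\eta n.\tag{6}$$

In particular $f\le m\sum_j|u_j|+2\eta n$. Since $\mathbb E|u_j|\le m^{-1/2}\le\eta$, we get $\mathbb Ef\le3\eta n$. Let $\sigma$ be the sign vector of $u$, with zeros rounded to 1. By monotonicity,

$$\Psi\big((\ell(u)_+)_\ell\big)\le\Psi\big((\ell(\sigma)_+)_\ell\big)=k-V(\sigma)/20,\tag{7}$$

with equality when $u=\sigma$.

*Satisfiable formulas.* Let $c$ be the corner whose block averages form a satisfying assignment. By (6) and (7), $f(c)\ge(1-2\eta)n$. By (1) and (5),
$$G^*\le3\eta n-(1-2\eta)n+n=5\eta n.$$

*Far formulas.* Call a corner **low** if $f(c)\le(1-\gamma/12+2\eta)n$. For a far formula, $V\ge5\gamma k/3$, so all corners are low by (6) and (7).

*The decision.* For any formula, (1) and (5) show that a low corner has
$$L_c(0)\le-(\gamma/12-5\eta)n\le-\gamma n/24.$$
By Lemma 4, a list of polynomially many low corners has added volume at least $\gamma n/48$ when $n$ is large.

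Set $\kappa=2^{-25}\gamma$. As $d<2^{J+16}$, we have $\eta d<2^{17}$, and hence
$$\kappa d\cdot5\eta n<\frac{5\gamma n}{256}<\frac{\gamma n}{48}.$$
On a satisfiable formula, a polynomial-time algorithm of ratio $\kappa d$ must therefore return some corner that is not low. On a far formula, no such corner exists. Evaluating $f$ at the returned corners distinguishes the two cases.

For the last claim, apply the result with $\varepsilon/2$ and $d(n)=\lfloor n^{(1-\varepsilon)/2}\rfloor$. Then $\kappa\,d(n)\ge n^{1/2-\varepsilon}$ for large $n$. $\square$

## 5 Derivatives generated by the usual rules

The natural-model bound of Section 4 depends on the particular expression (4). In this section only $f$ is supplied. Its derivatives are obtained by the sum, product and chain rules, and are then evaluated naturally.

### 5.1 Low degree

We use two results of Håstad [7]. First, approximating `MAX-CUT` within any constant factor greater than $16/17$ is NP-hard. Second, consider systems of equations $x_ix_jx_l=\pm1$ over $\{-1,1\}$, each on three distinct variables. For every $\zeta>0$, it is NP-hard to distinguish systems in which a fraction $1-\zeta$ can be satisfied from those in which at most a fraction $1/2+\zeta$ can.

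**Proposition 3** *(No approximation scheme from degree 2 on)*
*For algorithms returning a single corner, every constant ratio below $35/34$ is NP-hard for multilinear quadratic polynomials. Every constant ratio below $3/2$ is NP-hard for multilinear cubic polynomials.*

**Proof.** Given a graph with $M$ edges, let $f=-\sum x_ix_j$, summed over the edges. Then $\mathbb Ef=0$ and $[a_i]=[-\deg i,\deg i]$. By (1), $G(c)=3M-2\,\mathrm{cut}(c)$. The maximum cut $W$ is at least $M/2$, so $G^*\le4W$. A corner of ratio $1+\rho$ thus has $\mathrm{cut}(c)\ge(1-2\rho)W$, and $1-2\rho>16/17$ when $\rho<1/34$.

Given $M$ equations $x_ix_jx_l=b$, let $f=\sum b\,x_ix_jx_l$. In the same way, $G(c)=2M+2U(c)$, where $U(c)$ counts the violated equations. Håstad's two cases give $G^*\le(2+2\zeta)M$ and $G^*\ge(3-2\zeta)M$. $\square$

### 5.2 Convex piecewise linear functions

We now allow the operator $\max$. Its derivative is enclosed by the hull of the derivatives of its arguments.

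**Proposition 4** *(Hardness with the operator $\max$)*
*For every $\varepsilon\in(0,1/2)$, the ratio $n^{1/2-\varepsilon}$ is NP-hard for sums of maxima of seven linear forms, even if lists of corners may be returned.*

**Proof.** Take $m$, $n$ and $u$ as in Proposition 2, and let

$$f=\frac m5\sum_C\ \max_\sigma\sum_{j\in C}\sigma_ju_j.$$

Here $j$ runs over the three variables of $C$, and $\sigma$ over the seven assignments of these variables that satisfy $C$. Each variable takes both signs among the seven assignments, so $[a_i]=[-1,1]$. Two of the seven are opposite, so $f\ge0$. Moreover $f\le m\sum_j|u_j|$, so $\mathbb Ef\le n/\sqrt m$.

A satisfying assignment gives a corner with $f(c)=n$, whence $G^*\le n/\sqrt m$.

As $f$ is convex in $u$, its maximum is attained at some $u\in\{-1,1\}^k$. At such a point, a satisfied clause contributes 3 to the sum and a violated clause contributes 1. For a far formula, every corner therefore satisfies $f(c)\le(1-2\gamma/3)n$.

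For any formula and large $n$, Lemma 4 shows that polynomially many corners satisfying this inequality have added volume at least $\gamma n/3$. As before, a ratio below $\gamma\sqrt m/3$ distinguishes the two cases. Since $m\ge n^{1-\varepsilon}$, this threshold exceeds $n^{1/2-\varepsilon}$ for large $n$. $\square$

### 5.3 Hansen's variant

In Hansen's form [6, 2], the variables are ordered. The interval $[a_i]$ encloses $\partial_if$ only on the face where all variables after $x_i$ are fixed to their values in $c$. The hyperplane $L_c$ is still below $f$, and Definition 1 applies unchanged. However, the enclosures now depend on the corner, so Proposition 1 does not apply. The next result shows that it has no polynomial-time analogue unless P = NP.

**Proposition 5** *(Hansen's variant is harder)*
*Consider Hansen's form with a variable order prescribed by the instance. For every sufficiently large fixed $d$, the ratio $\kappa d^2$ is NP-hard for polynomials of degree at most $d$. For unrestricted degree, the ratio $n^p$ is NP-hard for every fixed $p\ge1$. Both claims hold even if lists of corners may be returned.*

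**Proof.** Given a `3SAT-5` formula, extend $V$ to $[-1,1]^k$ by
$$V(x)=\sum_C\prod_{\ell\in C}\frac{1-\ell(x)}2.$$
For $D\ge2$ a power of two, write the Chebyshev polynomial $T_D$ using $T_1=y$ and $T_{2s}=2T_s^2-1$. This expression has size $O(D)$. By induction, $T_D$ evaluates to $[-1,1]$ and its derivative to $[-D^2,D^2]$.

Let $f(y,x)=T_D(y)V(x)$, with $y$ first in the order. It has $n=k+1$ variables and degree at most $D+3$. At a corner $(b,c)$, the enclosure of $\partial_yf$ is $V(c)\,[-D^2,D^2]$. The other $k$ enclosures lie in $[-5/2,5/2]$, and $|f|\le5k/3$. Hence, on the whole box,

$$\big|f-L_{(b,c)}-D^2V(c)(1-by)\big|\le\tfrac{10}3k+5k\le9k.$$

If the formula is satisfiable, this gives $G^*\le9k$. On the other hand, $1-by\ge1-|y|$ and $\mathbb E(1-|y|)=1/2$. So any list in which all corners have $V(c)\ge5\gamma k/3$ has added volume at least $\frac56\gamma D^2k-9k$.

On a satisfiable formula, an algorithm of ratio less than $\frac5{54}\gamma D^2-1$ must therefore return a corner with $V(c)<5\gamma k/3$. A far formula has no such corner.

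For the first claim, choose $d/4<D\le d/2$. For the second, choose $n^p\le D<2n^p$. The threshold then exceeds the claimed ratio for large $d$ and large $n$, respectively. $\square$

## 6 Conclusion

When the gradient is enclosed over the whole box, corner selection in the natural model has approximation threshold $\Theta(d)$ in fixed degree. For unrestricted degree, the threshold has exponent $1/2$ in $n$. Comparing least-squares slopes with the midpoints of the derivative enclosures attains these orders. Under the usual complexity assumptions, returning polynomially many corners does not improve them.

Two cases remain open. For polynomials differentiated by the usual rules and enclosed over the whole box, we have only constant lower bounds, against the upper bound $25\min(d,\sqrt n)$. For Hansen's variant, we have no upper bound to match Proposition 5.

The constants $\kappa$ and $d_0$ have not been optimized, and all our results concern worst-case volume. The experiments of [2] suggest that the best corner brings little extra contraction on their benchmarks. We have not tested the sign rule in a solver.
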